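# EXACT LIMITS ON THE CONVERGENCE ORDER OF THE WARM-STARTED AUGMENTED LAGRANGIAN METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Under the second-order sufficient optimality condition alone, the exact augmented Lagrangian method converges locally with any prescribed order, even for data with merely Lipschitzian derivatives, provided the penalty parameters grow fast enough and the iterates satisfy a primal-dual localization condition. We determine what remains of this result when localization is replaced by warm starting. Let the constraints have Hölder smoothness $r\ge2$, where $r=2$ means Lipschitzian derivatives. If each subproblem is solved by following the steepest descent trajectory from the previous iterate, or by taking the nearest stationary point, the best order that can be guaranteed is exactly $2r-1$. If the solver is only known to return a nearby stationary point without increasing the augmented Lagrangian, it is exactly $3-2/r$. For each $r$, both lower bounds come from one problem in two variables. They concern exactly solved subproblems and cover all choices of penalty parameters above a fixed threshold. Under the Mangasarian–Fromovitz constraint qualification, the limits $3$ and $2$ persist for Lipschitzian derivatives, but disappear for twice differentiable constraints.

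**Key words:** augmented Lagrangian, localization condition, warm start, order of convergence, lower bound, nonunique multipliers, Lipschitzian derivatives.

**AMS subject classifications.** 90C30, 65K05, 49M37.

## 1 Introduction

This paper shows how far the local convergence theorem of Izmailov and Kurennoy [13, Theorem 4.2] for the augmented Lagrangian method can be freed from its localization condition. That theorem gives the same conclusions for data with Lipschitzian derivatives as for smoother data. We show that without localization, the smoothness of the constraints limits the order of convergence, and we compute the limit for three ways of solving the subproblems.

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ have Lipschitzian derivatives near a stationary point $\bar x$. Write $G=(h,g)$, $y=(\lambda,\mu)$ and $Y=\mathbb R^l\times\mathbb R^m_+$, and let $\pi_Y$ be the projection onto $Y$. The Lagrangian and the augmented Lagrangian are

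$$L(x,y)=f(x)+\langle y,G(x)\rangle,\qquad L_c(x,y)=f(x)+\frac1{2c}\|\pi_Y(y+cG(x))\|^2 .$$

Given a penalty parameter $c_k>0$ and a tolerance $\tau_k\ge0$, an iteration of the method produces $(x^{k+1},y^{k+1})$ such that

$$\|\nabla L_{c_k}(x^{k+1},y^k)\|\le\tau_k,\qquad y^{k+1}=\pi_Y(y^k+c_kG(x^{k+1})). \tag{1.2}$$

Gradients are always taken with respect to $x$. The method is *exact* if $\tau_k=0$ for all $k$.

Let $\mathcal M$ be the set of Lagrange multipliers associated with $\bar x$, and fix $\bar y\in\mathcal M$. Let $I=\{i\mid G_i(\bar x)=0\}$, and let $I_+$ and $I_0$ consist of the active inequality constraints with $\bar y_i>0$ and $\bar y_i=0$, respectively. The second-order sufficient optimality condition (SOSC) is

$$\langle H\xi,\xi\rangle>0\qquad\forall\,H\in\partial_x\nabla L(\bar x,\bar y),\quad\forall\,\xi\in\mathcal C\setminus\{0\}, \tag{1.3}$$

where $\partial_x$ is the Clarke generalized Jacobian with respect to $x$, and

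$$\mathcal C=\{\xi\mid h'(\bar x)\xi=0,\ G'_{I_+}(\bar x)\xi=0,\ G'_{I_0}(\bar x)\xi\le0\}$$

is the critical cone. Define the error and the residual by

$$d(x,y)=\|x-\bar x\|+\operatorname{dist}(y,\mathcal M),\qquad \rho(x,y)=\|(\nabla L(x,y),\,h(x),\,\min\{\mu,-g(x)\})\|,$$

and let $d_k$ and $\rho_k$ be their values at $(x^k,y^k)$. Under SOSC there exists $\ell>0$ such that

$$\ell^{-1}\rho(x,y)\le d(x,y)\le\ell\rho(x,y) \tag{1.4}$$

near $(\bar x,\bar y)$. The first inequality follows from Lipschitz continuity. The second is the error bound of [14]; see also [13, (4.13)].

The method originates in [12, 16], and its classical theory for regular solutions is in [2]. Fernández and Solodov [8] proved local convergence under SOSC without constraint qualifications, and [13] removed the assumption of twice differentiability. These results, like the extensions in [15, 10, 11], rest on Fischer's framework [9] or its parametric version in [13]. They apply to sequences satisfying the localization condition

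$$\|(x^{k+1}-x^k,\,y^{k+1}-y^k)\|\le\sigma d_k \tag{1.5}$$

with a fixed $\sigma$. For the exact method, the analysis in [13, Section 4] gives $d_{k+1}=O(d_k/c_k)$. Thus $c_k=\rho_k^{-\theta}$ yields convergence of order $1+\theta$ for any $\theta>0$. A different approach [19] uses local duality under a stronger second-order condition.

The limited practicality of (1.5) is noted in [13]. A subproblem solver works with $x$ only, and usually just starts from $x^k$. We therefore replace (1.5) by one of the following rules for choosing $x^{k+1}$ among the points satisfying the inequality in (1.2).

- **(T)** *Trajectory.* The point $x^{k+1}$ lies in the closure of the forward trajectory of $\dot x=-\nabla L_{c_k}(x,y^k)$ starting at $x^k$.
- **(N)** *Nearest point.* The point $x^{k+1}$ is nearest to $x^k$. This is a primal version of Robinson's rule [17].
- **(D)** *Descent.* It holds that $L_{c_k}(x^{k+1},y^k)\le L_{c_k}(x^k,y^k)$ and $\|x^{k+1}-x^k\|\le\delta$, where $\delta>0$ is fixed and small.

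For real $r\ge2$, we say that $G$ has *smoothness $r$* if near $\bar x$ it has $j=\lceil r\rceil-1$ derivatives, the last being Hölder-continuous with exponent $r-j$. Our results give the following best orders that can be guaranteed under SOSC. Here MFCQ is the Mangasarian–Fromovitz constraint qualification.

| Constraints | Rules (T), (N) | Rule (D) |
|---|---|---|
| smoothness $r$, no constraint qualification | $2r-1$ | $3-2/r$ |
| Lipschitzian derivatives, with or without MFCQ | $3$ | $2$ |
| also twice differentiable at $\bar x$, with MFCQ | unlimited | unlimited |

In particular, under the assumptions of [13, Theorem 4.2], the quadratic rate stated there is exactly the best rate that descent alone can secure. The limits concern the stated rules. Arbitrarily fast localized sequences still exist in our examples, but (T) and (N) do not find them, and (D) need not.

To our knowledge, no such limits have been established before. Oscillating constraints were used by Robinson [18] to show that SOSC does not make a local solution isolated. Our main example has only one feasible point, and its oscillations trap the iterates at infeasible points. In a recent example of Birgin and Martínez [4], the iterates alternate between branches of local minimizers of the subproblems, but SOSC fails there. Our positive results are related to the isolatedness of stationary points under quadratic growth, proved in [1] under MFCQ and in [7] for semialgebraic functions. Here we need quantitative estimates, uniform in $c$ and $y$.

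Section 2 proves the lower bounds, and Section 3 shows that they are attained. Section 4 treats MFCQ. Two auxiliary facts are proved in the Appendix.

All norms are Euclidean, and $B(x,R)$ is a closed ball. Convergence of order $p$ means that $d_k\to0$ and $d_{k+1}=O(d_k^p)$. Our lower bounds are reverse inequalities valid at every sufficiently late iteration, so they limit the R-order as well.

## 2 Degenerate constraints of finite smoothness

Fix $r\ge2$, set $q=20r$ and $Q=21er$, and define

$$\psi(s)=|s|^r\exp(\sin(q\ln|s|))\quad(s\ne0),\qquad\psi(0)=0.$$

Since $s\psi'(s)=\psi(s)(r+q\cos(q\ln|s|))$, we have

$$e^{-1}|s|^r\le\psi(s)\le e|s|^r,\qquad|\psi'(s)|\le Q|s|^{r-1}. \tag{2.1}$$

Moreover, $\psi^{(j)}(s)=O(|s|^{r-j})$ for every $j$ and $s\neq0$, so $\psi$ has smoothness $r$. Consider the following problem in $x=(s,t)$:

$$\text{minimize } \tfrac12s^2-st\quad\text{subject to } t=0,\ \psi(s)=0. \tag{2.2}$$

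Write $y=(\lambda,\nu)$. The only feasible point is $\bar x=0$, the multiplier set is $\mathcal M=\{0\}\times\mathbb R$, and $\mathcal C$ is the $s$-axis. Fix $\bar\nu\in(0,1/2]$ such that

$$2\bar\nu|\psi''(s)|\le1/2\qquad\text{for }0<|s|\le1. \tag{2.3}$$

Then SOSC holds with $\bar y=(0,\bar\nu)$. We shall use the constants

$$K=4^r,\qquad K_1=e2^rK,\qquad\Gamma=1+eQK,\qquad c_*=10q\Gamma .$$

**Theorem 2.1** *For each $r\ge2$ there exist $\kappa>0$ and $A>0$ with the following properties. Apply the exact method with rule (T) or (N) to problem (2.2), with any $x^0\in\mathbb R^2$, any $y^0=(\lambda_0,\nu_0)$ such that $0<|\lambda_0|\le1$ and $0\le\nu_0\le1$, and any sequence $\{c_k\}\subset[c_*,+\infty)$.*

*(a) For all $k\ge1$ it holds that $d_{k+1}\ge\kappa\min\{d_k,\,d_k^{2r-1}\}>0$.*

*(b) If $c_kd_k^{2r-2}\ge A$ for a single $k\ge1$, then $|s_j|\ge|s_k|/2>0$ for all $j\ge k$, and $\nu_j\to+\infty$.*

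Thus no control of the penalty parameters above $c_*$ gives an order greater than $2r-1$, and a single excessive value destroys convergence permanently. The admissible starting points fill a neighborhood of $(\bar x,\bar y)$, except for those with $y^0\in\mathcal M$.

To prepare the proof, observe that

$$L_c(x,y)-\frac{\|y\|^2}{2c}=\frac12s^2-st+\lambda t+\frac c2t^2+\nu\psi(s)+\frac c2\psi(s)^2. \tag{2.4}$$

This function of $x$ is coercive for $c>1$, so rules (T) and (N) can always be executed. Its stationary points are characterized by $t=(s-\lambda)/c$ and $F(s)=0$, where

$$F(s)=\Big(1-\frac1c\Big)s+\frac\lambda c+(\nu+c\psi(s))\psi'(s).$$

Hence every exact iteration satisfies

$$\begin{gathered}\lambda_{k+1}=s_{k+1},\qquad\nu_{k+1}=\nu_k+c_k\psi(s_{k+1}),\\ t_{k+1}=\frac{s_{k+1}-\lambda_k}{c_k}=s_{k+1}+\nu_{k+1}\psi'(s_{k+1}).\end{gathered} \tag{2.5}$$

In particular, $s_{k+1}=0$ forces $\lambda_k=0$. Therefore $\lambda_0\ne0$ implies $s_k\ne0$ for all $k\ge1$.

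Call the connected components of $\{s>0\mid|\cos(q\ln s)|\ge1/2\}$ *walls*, and the open intervals between consecutive walls *gaps*. The sign of $\psi'$ is constant on each wall and alternates between consecutive walls. Also,

$$|\psi'(s)|\ge9re^{-1}s^{r-1}\ge6s^{r-1}\quad\text{on every wall}. \tag{2.6}$$

In the variable $\ln s$, walls have length $2\pi/(3q)$ and gaps have length $\pi/(3q)$. Consequently, for $a>0$, the lengths of a wall $W\subset[a/2,2a]$ and of an adjacent gap $J$ satisfy

$$|W|\ge a/q,\qquad|J|\le\tfrac12e^{\pi/q}|W|\le0.55\,|W|. \tag{2.7}$$

Since $2\pi/q<(\ln2)/4$, for each $a>0$ we can fix a wall $W_-\subset[a/2,a)$ on which $\psi'<0$, and a wall $W_+\subset(a,2a]$ on which $\psi'>0$. Let $\Omega(a)$ be the open interval between them. It contains $a$.

**Lemma 2.1** *Let $c\ge c_*$, $a>0$, $\nu\ge0$, $|\lambda|\le2ca$, and*

$$(\nu+ca^r)a^{r-2}\ge K. \tag{2.8}$$

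*Then $F$ has the sign of $\psi'$ on every wall contained in $[a/2,2a]$.*

*If, in addition, the current point $(\tilde s,\tilde t)$ satisfies $\tilde s=\lambda\in\Omega(a)$ and $|\tilde t|\le\Gamma\tilde s$, then every stationary point selected by (T) or (N) has $s\in\Omega(a)$.*

**Proof.** On a wall in $[a/2,2a]$, the sum of the first two terms of $F$ is at most $4a$ in absolute value. By (2.1), (2.6) and (2.8), the absolute value of the last term is at least

$$e^{-1}2^{-r}(\nu+ca^r)\cdot6\cdot2^{1-r}a^{r-1}\ge\frac{12}e\,a>4a .$$

This proves the first assertion.

Along the trajectory in (T), direct computation gives

$$\dot t=s-\lambda-ct,\qquad\dot s+\dot t/c=-F(s).$$

As long as $s\in[a/2,2a]$, the first equation implies $|t|\le2\Gamma a$, and hence $|t|/c\le a/(5q)$. By the second equation, $s+t/c$ increases while $s\in W_-$. During a stay in $W_-$, the variable $s$ can therefore decrease by at most $2a/(5q)<|W_-|$. So the trajectory cannot cross $W_-$ to the left. Similarly, it cannot cross $W_+$ to the right. Since $F$ has no zeros on these walls, the assertion for (T) follows.

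For (N), recall that all stationary points lie on the line $t=(s-\tilde s)/c$. On this line, the distance to $(\tilde s,\tilde t)$ is an increasing function of $|s-s^*|$, where

$$s^*=\tilde s+\frac{c\tilde t}{1+c^2},\qquad|s^*-\tilde s|\le\frac a{5q}\le0.2\,|W_-|.$$

By the first assertion, the gap adjacent to $W_-$ on the right contains a zero $\hat s$ of $F$. If $s^*\ge\hat s$, then $\hat s$ is closer to $s^*$ than any zero to the left of $W_-$. If $s^*<\hat s$, then (2.7) gives $\hat s-s^*\le0.75|W_-|$, whereas any zero to the left of $W_-$ is at distance at least $0.8|W_-|$ from $s^*$. In both cases such zeros are not selected. Zeros to the right of $W_+$ are excluded in the same way. ∎

**Proof of Theorem 2.1.** We prove (a) together with the invariant

$$|t_k|\le\Gamma|s_k|\qquad\forall\,k\ge1, \tag{2.9}$$

which implies $|s_k|\le d_k\le(\Gamma+2)|s_k|$. By (2.1) and the last equality in (2.5),

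$$(\nu_k+c_k|s_{k+1}|^r)|s_{k+1}|^{r-2}\le K\quad\Longrightarrow\quad|t_{k+1}|\le\Gamma|s_{k+1}|. \tag{2.10}$$

If $c_0|s_1|\ge1$, then $|t_1|\le(|s_1|+1)/c_0\le2|s_1|$. Otherwise the premise of (2.10) holds for $k=0$, because its left-hand side is at most $2$. Thus (2.9) holds for $k=1$.

Suppose it holds for some $k\ge1$. Changing the signs of $s$, $t$ and $\lambda$ preserves the method, so we may assume that $a:=s_k>0$.

If $|s_{k+1}|\ge a/2$, then $|t_{k+1}|\le3|s_{k+1}|/c_k\le\Gamma|s_{k+1}|$.

If $|s_{k+1}|<a/2$, then Lemma 2.1 shows that $(\nu_k+c_ka^r)a^{r-2}<K$. Hence (2.10) applies, and also $c_k<Ka^{2-2r}$. By (2.5),

$$a=|s_{k+1}-c_kt_{k+1}|\le2\Gamma c_k|s_{k+1}|\le2\Gamma Ka^{2-2r}|s_{k+1}|.$$

In both cases the invariant is preserved, and

$$|s_{k+1}|\ge\min\Big\{\frac a2,\ \frac{a^{2r-1}}{2\Gamma K}\Big\}.$$

This proves (a).

For (b), take $A=K_1(\Gamma+2)^{2r-2}$, and again let $a=s_k>0$. Then $c_ka^{2r-2}\ge K_1$, so Lemma 2.1 gives $s_{k+1}\in\Omega(a)$. It follows that

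$$\nu_{k+1}a^{r-2}\ge e^{-1}2^{-r}c_ka^{2r-2}\ge K. \tag{2.11}$$

Since $\{\nu_j\}$ is nondecreasing, Lemma 2.1 applies with the same $a$ at every later iteration. Thus $s_j\in\Omega(a)$ and $\nu_{j+1}-\nu_j\ge c_*e^{-1}(a/2)^r$ for all $j\ge k$. ∎

Rule (D) gives the solver more freedom, and failure becomes possible at smaller penalty parameters.

**Theorem 2.2** *For each $r\ge2$ there exists $A>0$ such that for every $\delta>0$ there exists $\varepsilon>0$ with the following properties. Let $(x^k,y^k)$, $k\ge1$, be an iterate of the exact method for problem (2.2), with $0<d_k\le\varepsilon$ and $0\le\nu_k\le2\bar\nu$, and let $c_k\ge c_*$.*

*(a) If $c_kd_k^{2-2/r}\le A$, then every exact iteration gives $d_{k+1}\ge d_k^{3-2/r}/(3A)$.*

*(b) If $c_kd_k^{2-2/r}>A$, then, however the later parameters $c_j\ge c_*$ are chosen, the sequence can be continued according to (D), using only local minimizers of the subproblems, so that $\inf_{j>k}|s_j|>0$ and $\nu_j\to+\infty$.*

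**Proof.** Take $\varepsilon\le1$. From (2.3) and (2.5) we obtain $|s_k|/2\le|t_k|\le3|s_k|/2$, and hence $d_k\le3|s_k|$. Since

$$|s_k|=|\lambda_{k+1}-c_kt_{k+1}|\le c_kd_{k+1},$$

assertion (a) follows.

For (b), define $a>0$ by $c_ka^{2r-2}=K_1$. Once $A$ is fixed, reducing $\varepsilon$ makes $c_k$ arbitrarily large and $a$ arbitrarily small. In particular, we may assume $a\le1$, so that $|\lambda_k|\le1\le c_ka$.

Let $x^{k+1}$ minimize $L_{c_k}(\cdot,y^k)$ over the strip $\overline{\Omega(a)}\times\mathbb R$. The derivative with respect to $t$ vanishes there, so the derivative with respect to $s$ equals $F(s_{k+1})$. By Lemma 2.1, $F$ is negative at the left endpoint of $\Omega(a)$ and positive at the right one. Hence $x^{k+1}$ is interior to the strip and is a local minimizer.

The value of (2.4) at $x^{k+1}$ does not exceed its value at $(a,0)$, which is at most $(1/2+e+e^2K_1/2)a^2$. Since $\lambda_k=s_k$, its value at $x^k$ is at least $c_kt_k^2/2\ge c_ks_k^2/8$. Moreover,

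$$\Big(\frac{c_ks_k^2}{a^2}\Big)^{r-1}=\frac{c_k^r|s_k|^{2r-2}}{K_1}\ge\frac{A^r}{3^{2r-2}K_1}.$$

The descent inequality in (D) therefore holds if $A$ is large enough, depending only on $r$.

Now (2.11) holds. At every later iteration we can again minimize over the same strip, obtaining an interior minimizer. Descent is automatic because the current point lies in the strip. All points involved have norm $O(a+\varepsilon)$, so the steps are shorter than $\delta$ for small $\varepsilon$. As before, $\nu_j\to+\infty$. ∎

Consider any strategy that chooses $c_k\ge c_*$ from the past iterates, and any starting point with $\lambda_0\ne0$. Suppose that all the resulting exact sequences satisfying (D) converge to primal-dual solutions with $0<\nu<2\bar\nu$. Along each of them, case (a) must then occur for all large $k$. Hence none has order greater than $3-2/r$.

**Remark 2.1** Replacing $f$ and $G$ by $N^{-2}f(N\,\cdot)$ and $N^{-1}G(N\,\cdot)$ divides the iterates, errors and residuals by $N$ and leaves the penalty parameters unchanged. This makes the threshold $A$ in Theorem 2.2(b) arbitrarily small. Thus, for every $\beta>0$, there is a problem with Lipschitzian derivatives satisfying SOSC on which rule (D) with $c_k=\beta/\rho_k$ can fail arbitrarily close to the solution. Under (1.5), the same penalty parameters give quadratic convergence.

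## 3 Attainability of the limiting orders

We now show that the limits of Section 2 are attained on every problem in the corresponding class. The method is understood to stop if $\rho_k=0$.

**Theorem 3.1** *Let $f$ have a Lipschitzian derivative and let $G$ have smoothness $r\ge2$ near a stationary point $\bar x$ of problem (1.1). Let SOSC (1.3) hold with $\bar y\in\mathcal M$. Set $\theta=2r-2$ for rules (T) and (N). For rule (D), with a sufficiently small fixed $\delta>0$, set $\theta=2-2/r$.*

*Then there exist positive $\bar c$, $\beta$, $\sigma$ and $C_0$ such that, for every starting point close enough to $(\bar x,\bar y)$ and every choice of parameters satisfying*

$$\bar c\le c_k\le\beta\rho_k^{-\theta},\qquad0\le\tau_k\le\rho_k/\sqrt{c_k}, \tag{3.1}$$

*the method is well defined. Every sequence it generates satisfies (1.5) and*

$$d_{k+1}\le C_0(\tau_k+d_k/c_k)\le d_k/2, \tag{3.2}$$

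*and converges to $(\bar x,y^*)$ with some $y^*\in\mathcal M$. If $c_k=\beta\rho_k^{-\theta}$ and $\tau_k\le\rho_k/c_k$, then both $d_k$ and the distance to $(\bar x,y^*)$ tend to zero with order $1+\theta$.*

For any $\theta'\in(0,\theta)$, the choice $c_k=\rho_k^{-\theta'}$ satisfies (3.1) near the solution. So every order below the limit is available without knowing $\bar c$ or $\beta$.

The proof finds a ball around $\bar x$ in which every stationary point of the subproblem satisfies (1.5), and then shows that the three rules stay in this ball. Assume that $\bar x=0$ and $f(0)=0$. Given $x$, $y$ and $c$, let $\hat y$ be the projection of $y$ onto $\mathcal M$, and set

$$\eta=y-\hat y,\qquad y^+=\pi_Y(y+cG(x)),\qquad z=y^+-\hat y,$$

$$S=\langle z,G(x)\rangle+\frac{\|\eta\|^2}{2c},\qquad E(x)=L_c(x,y)-\frac{\|y\|^2-\|\eta\|^2}{2c}.$$

Thus $E$ differs from $L_c(\cdot,y)$ by a constant, and $\nabla E(x)=\nabla L(x,y^+)$.

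**Lemma 3.1** *Let $f$ and $G$ have Lipschitzian derivatives near $0$, and let SOSC hold. Let $P$ be a polynomial mapping with $P(0)=G(0)$, and set*

$$\omega(R)=\sup_{\|x\|\le R}\|G'(x)-P'(x)\|.$$

*Then there exist $\bar c\ge1$, $\alpha\in(0,1]$ and positive $\varepsilon$, $\gamma$, $C$ such that, whenever $c\ge\bar c$, $\|x\|\le\varepsilon$ and $\|y-\bar y\|\le\varepsilon$,*

$$\frac{\|z\|^2+\|y^+-y\|^2}{2c}\le S\le C\Big(c\|x\|^2+\frac{\|\eta\|^2}c\Big), \tag{3.3}$$

$$\gamma\|x\|^2-\frac{\|\eta\|^2}c\le E(x)\le C\|x\|^2+S, \tag{3.4}$$

*and there exists $v$ with $\|v-x\|\le\|x\|^{1+\alpha}$ such that*

$$\langle\nabla E(x),v\rangle\ge2\gamma(\|x\|^2+S)-C\frac{\|\eta\|^2}c-C\omega(\|x\|)\|x\|\|z\|. \tag{3.5}$$

**Proof.** Note that $\|\hat y-\bar y\|\le\varepsilon$. For small $\varepsilon$ and $c\ge1$, we have $y_i^+=\hat y_i=z_i=0$ for all $i\notin I$.

The projection inequality holds componentwise:

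$$(y_i+cG_i(x)-y_i^+)z_i\ge0 .$$

Since $y_i^+-y_i=z_i-\eta_i$, it gives

$$S_i:=z_iG_i(x)+\frac{\eta_i^2}{2c}\ge\frac{z_i^2+(y_i^+-y_i)^2}{2c}. \tag{3.6}$$

Summation proves the first inequality in (3.3). Next, $\hat y=\pi_Y(\hat y+cG(0))$, so $\|z\|\le\|\eta\|+O(c\|x\|)$. Together with $\langle z,G(x)\rangle=O(\|z\|\|x\|)$, this proves the second.

Define

$$\Delta(x)^2=\|h(x)\|^2+\sum_{i\in I_+}G_i(x)^2+\sum_{i\in I_0}\max\{0,G_i(x)\}^2, \tag{3.7}$$

and let $\gamma_0$ and $b$ be the constants of Lemma 5.2 in the Appendix. Unless $i\in I_+$ and $y_i^+=0$, the $i$th term in (3.7) is at most $(y_i^+-y_i)^2/c^2\le2S_i/c$. In the exceptional case, $G_i(x)<0$ and $S_i\ge\hat y_i|G_i(x)|$, so this term is $O(\varepsilon S_i)$. For large $\bar c$ and small $\varepsilon$ we therefore have

$$b\Delta(x)^2\le S/4. \tag{3.8}$$

The identity $\|y^+\|^2=\langle y^+,y+cG(x)\rangle$ gives

$$E(x)=L(x,\hat y)+S-\frac{\|y^+-y\|^2}{2c}.$$

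Since $L(x,\hat y)=O(\|x\|^2)$, the upper bound in (3.4) follows. From $\|y^+-y\|^2\le2\|z\|^2+2\|\eta\|^2$ and (3.3) we get $3\|y^+-y\|^2\le4cS+2\|\eta\|^2$. Lemma 5.2 and (3.8) now yield

$$E(x)\ge\frac{\gamma_0}2\|x\|^2-\frac S8+\frac S3-\frac{\|\eta\|^2}{3c},$$

which proves the lower bound.

Finally, apply Lemma 5.1 to the polynomials $P_i$, $i\in I$. It provides $v$ with $\|v-x\|\le\|x\|^{1+\alpha}$ and numbers $p_i\in[1/2,\bar p]$ such that $P_i'(x)v=p_iP_i(x)$. Since $\|G(x)-P(x)\|\le\omega(\|x\|)\|x\|$, it follows that

$$G_i'(x)v=p_iG_i(x)+O(\omega(\|x\|)\|x\|),\qquad i\in I.$$

Setting $p_i=1$ for $i\notin I$, we obtain

$$\langle\nabla E(x),v\rangle=\langle\nabla L(x,\hat y),v\rangle+\sum_ip_i\Big(S_i-\frac{\eta_i^2}{2c}\Big)+O(\omega(\|x\|)\|x\|\|z\|).$$

By Lemma 5.2, (3.8) and the estimate $\nabla L(x,\hat y)=O(\|x\|)$, the first term is at least $\gamma_0\|x\|^2/2-S/4$ for small $\varepsilon$. Since all $S_i\ge0$, the sum is at least $S/2-\bar p\|\eta\|^2/(2c)$. This proves (3.5). ∎

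Reduce $\varepsilon$ so that $2\varepsilon^\alpha\le1$. Call $R\in(0,\varepsilon]$ a *safe radius* for $(c,y)$ if for every $x\in B(0,R)$ there exists $v$ such that

$$\|v-x\|\le2\|x\|^{1+\alpha},\qquad\langle\nabla E(x),v\rangle\ge\gamma(\|x\|^2+S)-C\frac{\|\eta\|^2}c. \tag{3.9}$$

Any such $v$ satisfies $\|v\|\le2\|x\|$.

**Proposition 3.1** *In the setting of Lemma 3.1, with $\bar c$ increased if necessary, there exists $C_1\ge1$ with the following properties. Let $c\ge\bar c$ and $\|y-\bar y\|\le\varepsilon$, let $R$ be a safe radius for $(c,y)$, and let $\tilde x$ satisfy $d:=d(\tilde x,y)\in(0,\varepsilon)$.*

*(a) The function $E$ has a stationary point in $B(0,d)$ with value at most $E(\tilde x)$. Every $x\in B(0,\varepsilon)$ with $E(x)\le E(\tilde x)$ satisfies $\|x\|\le C_1\sqrt c\,d$.*

*(b) If $\|x\|\le R$ and $\|\nabla E(x)\|\le\tau$, then*

$$\sqrt c\,\|x\|+\|y^+-y\|\le C_1(d+\sqrt c\,\tau).$$

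*(c) If $2d\le R$ and $C_1d^\alpha\ln(C_1c)<1$, then the trajectory of $\dot x=-\nabla E(x)$ starting at $\tilde x$ stays in $B(0,2d)$.*

**Proof.** We use $\|\tilde x\|\le d$ and $\|\eta\|\le d$ throughout.

(a) By (3.3) and (3.4), $E(0)\le Cd^2/c$. Hence any minimizer of $E$ over $B(0,\varepsilon)$ satisfies $\gamma\|x\|^2\le(C+1)d^2/c$. For large $\bar c$ it lies in $B(0,d)$, and is therefore stationary. The same inequalities bound $E(\tilde x)$ above by a constant times $cd^2$, which gives the second assertion.

(b) By (3.9),

$$\gamma(\|x\|^2+S)\le2\tau\|x\|+Cd^2/c.$$

Hence $\|x\|^2+S=O(\tau^2+d^2/c)$, and it remains to use (3.3).

(c) We use a logarithmic variant of Łojasiewicz's length argument. Consider the shell $d\le\|x\|\le2d$. For large $\bar c$, relations (3.3), (3.4) and (3.9) provide constants $\gamma_1,C_2>0$ such that, on this shell,

$$\frac\gamma2d^2\le E(x)\le C_2cd^2,\qquad\langle\nabla E(x),v\rangle\ge\frac\gamma2(\|x\|^2+S)\ge\gamma_1E(x).$$

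In particular, $\|\nabla E(x)\|\ge\gamma_1E(x)/(4d)$. While the trajectory is in the shell, the time derivative of $\|x\|$ is

$$-\frac{\langle\nabla E(x),x\rangle}{\|x\|}\le\frac{\langle\nabla E(x),v-x\rangle}{\|x\|}\le4d^\alpha\|\nabla E(x)\|\le\frac{16d^{1+\alpha}}{\gamma_1}\,\frac{\|\nabla E(x)\|^2}{E(x)}.$$

The last fraction is the time derivative of $-\ln E(x)$. Crossing the shell would therefore require

$$d\le\frac{16d^{1+\alpha}}{\gamma_1}\ln\frac{2C_2c}\gamma .$$

For large $C_1$, this contradicts the assumption. ∎

**Proof of Theorem 3.1.** Let $P$ be the Taylor polynomial of $G$ at $0$ of degree $\lceil r\rceil-1$. Then $\omega(R)\le MR^{r-1}$ for some $M>0$ and all small $R$. By (3.3), the last term in (3.5) is at most

$$CM\|x\|^r\sqrt{2cS}\le CM\sqrt c\,\|x\|^{r-1}(\|x\|^2+S)$$

in absolute value. Consequently, with $\kappa_0=(\gamma/(CM))^2$,

$$R(c)=\min\{\varepsilon,\ (\kappa_0/c)^{1/(2r-2)}\} \tag{3.10}$$

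is a safe radius for all $c\ge\bar c$ and $y\in B(\bar y,\varepsilon)$.

Let $(x^k,y^k)$ be close to $(0,\bar y)$. We check that each rule can be executed and that it forces $\|x^{k+1}\|\le R(c_k)$.

For (T) and (N), relations (1.4) and (3.1) give $3d_k\le R(c_k)$ if $\beta$ is small. By Proposition 3.1(a), a stationary point lies within $2d_k$ of $x^k$. Thus (N) can be executed and gives $\|x^{k+1}\|\le3d_k$.

Furthermore, $\ln c_k=O(\ln(1/d_k))$, so Proposition 3.1(c) applies when $d_k$ is small. The trajectory stays in $B(0,2d_k)$, exists for all positive times, and has a stationary accumulation point. Thus (T) can be executed and gives $\|x^{k+1}\|\le2d_k$.

For (D), take $\delta\le\varepsilon/2$. If $2d_k\le\delta$, Proposition 3.1(a) supplies an admissible point. It also shows that every admissible point satisfies $\|x^{k+1}\|\le\min\{\varepsilon,C_1\sqrt{c_k}\,d_k\}$. Hence, for small $\beta$,

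$$c_k\|x^{k+1}\|^{2r-2}\le C_1^{2r-2}\big(c_kd_k^{2-2/r}\big)^r\le\kappa_0 .$$

For all three rules, Proposition 3.1(b), (1.4) and (3.1) now give (1.5), with $\sigma$ unaffected by further increases of $\bar c$. In particular, the new iterate lies in the neighborhood where (1.4) holds. Directly from (1.2),

$$\rho_{k+1}\le\tau_k+\|y^{k+1}-y^k\|/c_k\le\tau_k+\sigma d_k/c_k .$$

This proves the first inequality in (3.2). The second follows from (3.1) and (1.4) by increasing $\bar c$.

By induction, the total length of the steps is at most $2\sigma d_0$. If the starting point is close enough to $(0,\bar y)$, the iterates therefore remain in the neighborhood used above and converge to some $(0,y^*)$ with $y^*\in\mathcal M$. Finally,

$$d_k/\sqrt2\le\|(x^k,\,y^k-y^*)\|\le2\sigma d_k,$$

so both assertions about the order follow from (3.2) and (1.4). ∎

## 4 Constraints satisfying the Mangasarian–Fromovitz condition

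Problem (2.2) violates MFCQ. Under MFCQ, the existence of a limit on the order depends on the very assumption of twice differentiability that was removed in [13].

**Theorem 4.1** *Let $f$ and $G$ have Lipschitzian derivatives near a stationary point $\bar x$ of problem (1.1), and let $G$ be twice differentiable at $\bar x$. Let MFCQ hold at $\bar x$, and let SOSC hold with $\bar y\in\mathcal M$.*

*Then, for each of the rules (T), (N) and (D), the last with sufficiently small $\delta$, the conclusions of Theorem 3.1 hold with any prescribed $\theta>0$.*

**Proof.** Use Lemma 3.1 with the second-order Taylor polynomial of $G$, so that $\omega(R)=o(R)$. The dual form of MFCQ says that $G'(0)^{\mathrm T}y'\ne0$ for every nonzero $y'\in Y$ supported on $I$. By compactness and continuity,

$$\|y^+\|=O(1+\|\nabla L(x,y^+)\|)$$

for $x$ near $0$, uniformly in $c\ge\bar c$ and $y\in B(\bar y,\varepsilon)$. Hence $\|z\|=O(1+\|\nabla E(x)\|)$.

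It follows that on a ball $B(0,R)$ independent of $c$ and $y$, the last term in (3.5) is at most $\gamma\|x\|^2+\|x\|^2\|\nabla E(x)\|$ in absolute value. If $\nabla E(x)\ne0$, add $\|x\|^2\nabla E(x)/\|\nabla E(x)\|$ to $v$. The resulting vector satisfies (3.9), so $R$ is a safe radius.

The proof of Theorem 3.1 now applies with this constant radius in place of (3.10). The upper bound on $c_k$ is needed only for the estimate $\ln c_k=O(\ln(1/d_k))$, which holds for every $\theta$. ∎

We next show that twice differentiability cannot be omitted. Take $\psi$ and the constants of Section 2 with $r=2$, and consider the following problem in $x=(s,t,w)$:

$$\text{minimize } \tfrac12s^2-st+w\quad\text{subject to } t=0,\ -w\le0,\ \psi(s)-w\le0. \tag{4.1}$$

Write $y=(\lambda,\mu,\nu)$. The data have Lipschitzian derivatives, and the unique global solution $\bar x=0$ satisfies MFCQ with the direction $(0,0,1)$. We have $\mathcal M=\{(0,1-\nu,\nu)\mid0\le\nu\le1\}$, and SOSC holds with $\bar y=(0,1,0)$.

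**Theorem 4.2** *For every $\delta>0$ there exist positive $\kappa$, $A$ and $\varepsilon$ with the following properties. Apply the exact method to problem (4.1), with $\lambda_0\ne0$ and penalty parameters in $[c_*,+\infty)$. Then $d_k>0$ for all $k$, and the following assertions hold whenever $k\ge2$ and $d_k\le\varepsilon$.*

*(a) Rules (T) and (N) give $d_{k+1}\ge\kappa d_k^3$.*

*(b) If $c_kd_k\le A$, every exact iteration gives $d_{k+1}\ge\kappa d_k^2$. If $c_kd_k>A$ and $\nu_k\le2\bar\nu$, then, however the later penalty parameters are chosen in $[c_*,+\infty)$, the sequence can be continued according to (D) so that $\inf_{j>k}|s_j|>0$.*

**Proof.** Set $\mu^+=\max\{0,\mu-cw\}$ and $\nu^+=\max\{0,\nu+c(\psi(s)-w)\}$. Then

$$\nabla L_c(x,y)=(s-t+\nu^+\psi'(s),\ \lambda-s+ct,\ 1-\mu^+-\nu^+). \tag{4.2}$$

For $k\ge1$ we consequently have $\mu_k,\nu_k\ge0$, $\mu_k+\nu_k=1$, and

$$\lambda_k=s_k,\qquad t_k=\frac{s_k-\lambda_{k-1}}{c_{k-1}}=s_k+\nu_k\psi'(s_k).$$

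As in Section 2, these relations give

$$s_k\ne0,\qquad|t_k|\le\Gamma|s_k|,\qquad|s_{k+1}|\ge\frac{|s_k|}{2\Gamma c_k}. \tag{4.3}$$

From now on, let $\mu,\nu\ge0$ and $\mu+\nu=1$. The last component of (4.2) is negative for $w<0$ and positive for $w>\psi(s)$. Thus every stationary point satisfies $0\le w\le\psi(s)$. For $k\ge2$ and $d_k\le1$, it follows that $|s_k|\le d_k\le(\Gamma+2+e)|s_k|$.

Suppose that $ca^2\ge8e$ and $|\lambda|\le2ca$. For $s\in[a/2,2a]$ we then have $c\psi(s)\ge2$, and hence

$$\mu^+\le\max\{0,\nu^+-1\}. \tag{4.4}$$

For such $s$, the last component of (4.2) vanishes precisely when $\nu^+=1$, and then $\mu^+=0$. If the second component also vanishes, the first equals

$$F_1(s)=\Big(1-\frac1c\Big)s+\frac\lambda c+\psi'(s).$$

The sum of the first two terms is at most $5s$ in absolute value. By (2.6), $F_1$ has the sign of $\psi'$ on every wall in $[a/2,2a]$.

(a) By symmetry, assume that $a:=s_k>0$, and write $c=c_k$. If $ca^2<8e$, the assertion follows from (4.3). Otherwise the preceding observations apply, and it suffices to show that $|s_{k+1}|\ge a/2$ for small $a$.

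Consider (N). The interval $[a,1.2a]$ contains a whole gap, and hence a zero of $F_1$. At every stationary point with $|s|\le2a$ we have $t=O(a^3)$ and $w=O(a^2)$. Thus some stationary point has squared distance at most $0.04a^2+t_k^2+O(a^4)$ from $x^k$. Every stationary point with $|s|\le a/2$ has squared distance at least $0.25a^2+t_k^2-O(a^4)$, and so is not selected.

Consider (T). While $s\in[a/2,2a]$, we have $|t|/c\le a/(5q)$ as before, and $0\le w\le4ea^2$. By (4.4), $\dot w\le2\nu^+-1$. Also,

$$\dot s+\dot t/c=-\Big(1-\frac1c\Big)s-\frac ac-\nu^+\psi'(s).$$

On a wall in $[a/2,2a]$ with left endpoint $b$, the sum of the first two terms on the right is at most $2b$ in absolute value, whereas

$$\nu^+|\psi'(s)|\ge6b\nu^+\ge3b(1+\dot w).$$

Hence $s+t/c-3bw$ increases on $W_-$, and $s+t/c+3bw$ decreases on $W_+$. The terms added to $s$ vary by at most $2a/(5q)+24ea^3$, which is less than $a/q$ for small $a$. By (2.7), neither wall can be crossed outwards. This proves (a).

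(b) The first assertion follows from (4.3), with $\kappa$ chosen after $A$. For the second, define $a$ by $c_ka^2=8e$. As in the proof of Theorem 2.2, $a$ is small and $|\lambda_k|\le c_ka$ when $\varepsilon$ is small.

Let $x^{k+1}$ minimize the coercive function $L_{c_k}(\cdot,y^k)$ over $\overline{\Omega(a)}\times\mathbb R^2$. The signs of $F_1$ show that this point is interior. It is therefore stationary, and $(\mu_{k+1},\nu_{k+1})=(0,1)$.

At $(a,0,\psi(a))$, the function $L_{c_k}(\cdot,y^k)-\|y^k\|^2/(2c_k)$ is at most $a^2/2+\psi(a)\le4a^2$. By convexity of $\max\{0,\cdot\}^2$ and by (2.3), its value at $x^k$ is at least

$$\frac12s_k^2+\frac{c_k}2t_k^2+\nu_k\psi(s_k)\ge\frac{c_ks_k^2}8 .$$

Descent thus holds if $c_k^2s_k^2\ge256e$, which is ensured by a large $A$.

Once $(\mu,\nu)=(0,1)$, the last component of (4.2) vanishes only at $w=\psi(s)$, where again $(\mu^+,\nu^+)=(0,1)$, whatever the value of $c$. The same function $F_1$, now with $|\lambda|\le2a$, therefore governs all later subproblems. Minimizing each of them over $\overline{\Omega(a)}\times\mathbb R^2$ gives stationary points with $s_j\in\Omega(a)$. For small $\varepsilon$, all these steps satisfy (D). ∎

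## 5 Appendix

The first lemma is a substitute for Euler's identity that holds for several nonhomogeneous polynomials with a common direction $v$. For one polynomial it contains the Bochnak–Łojasiewicz inequality $|P(x)|=O(\|x\|\|P'(x)\|)$ of [5].

We use the following form of Hironaka's resolution theorem [3, Corollary 4.9]. If $\Theta$ is a real analytic function on $\mathbb R^n$ that is not identically zero, there exist an $n$-dimensional real analytic manifold $X$ and a proper surjective analytic mapping $\varphi:X\to\mathbb R^n$ with the following property. Every point of $X$ is the origin of local coordinates in which $\Theta\circ\varphi$ is a monomial times a nonvanishing analytic function.

**Lemma 5.1** *Let $P_1,\dots,P_N$ be polynomials on $\mathbb R^n$ vanishing at $0$. Then there exist $\alpha\in(0,1]$ and $\bar p\ge1$ such that for every $x$ close enough to $0$ there are $v\in\mathbb R^n$ and $p_1,\dots,p_N\in[1/2,\bar p]$ satisfying*

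$$\|v-x\|\le\|x\|^{1+\alpha},\qquad P_i'(x)v=p_iP_i(x),\quad i=1,\dots,N.$$

**Proof.** Discard the identically zero polynomials, and apply the resolution theorem to $\Theta(x)=\|x\|^2\prod_iP_i(x)$. By unique factorization of analytic germs, each factor of $\Theta\circ\varphi$ is also a monomial times a nonvanishing function. Near any point of $\varphi^{-1}(0)$ we thus have

$$\|\varphi(u)\|^2=u^{2\zeta}U_0(u),\qquad P_i(\varphi(u))=u^{\zeta^i}U_i(u),$$

with multi-indices $\zeta\ne0$ and $\zeta^i$, and nonvanishing analytic $U_i$. The exponents in the first expression are even because it is nonnegative.

An analytic germ that is $O(|u^\zeta|)$ is divisible by $u^\zeta$. Hence $\varphi(u)=u^\zeta V(u)$, where $V$ is analytic and $V(0)\ne0$. Since $P_i(x)=O(\|x\|)$, we also have $\zeta^i\ge\zeta$ componentwise.

Cover the compact set $\varphi^{-1}(0)$ by finitely many such charts, chosen so that $\|V\|$ and $|U_i|$ are bounded away from zero and the derivatives of $V$ and $U_i$ are bounded. By properness and surjectivity, every small $x\ne0$ equals $\varphi(u)$ for some $u$ in one of these charts.

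Among the indices with $\zeta_j>0$, choose $j$ for which $|u_j|$ is least. Then $|u_j|=O(\|x\|^{1/|\zeta|})$, where $|\zeta|$ is the sum of the entries of $\zeta$. Set

$$v=\frac{u_j}{\zeta_j}\frac{\partial\varphi}{\partial u_j}(u)=x+\frac{u_j}{\zeta_j}u^\zeta\frac{\partial V}{\partial u_j}(u).$$

Thus $\|v-x\|=O(|u_j|\|x\|)$. By the chain rule,

$$P_i'(x)v=\frac{u_j}{\zeta_j}\frac{\partial(P_i\circ\varphi)}{\partial u_j}(u)=\Big(\frac{\zeta^i_j}{\zeta_j}+O(|u_j|)\Big)P_i(x).$$

The ratios $\zeta^i_j/\zeta_j$ are at least $1$ and take finitely many values. The assertion follows with any positive $\alpha$ smaller than all the numbers $1/|\zeta|$. For $x=0$, take $v=0$ and $p_i=1$. ∎

The second lemma is of Finsler–Debreu type. Its estimate for function values is contained in [13, Lemma 5.2]; we also need the estimate for the gradient.

**Lemma 5.2** *Let $f$ and $G$ have Lipschitzian derivatives near the stationary point $\bar x=0$, let $f(0)=0$, and let SOSC hold with $\bar y\in\mathcal M$. Then there exist $\gamma_0>0$ and $b>0$ such that, with $\Delta$ defined in (3.7),*

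$$\min\{\langle\nabla L(x,\hat y),x\rangle,\ 2L(x,\hat y)\}\ge\gamma_0\|x\|^2-b\Delta(x)^2$$

*for all $x$ close enough to $0$ and all $\hat y\in\mathcal M$ close enough to $\bar y$.*

**Proof.** Define $\Delta_0(x)$ by (3.7) with $G'(0)x$ in place of $G(x)$. This function is positively homogeneous and vanishes exactly on $\mathcal C$. We claim that for some positive integer $j$,

$$\langle\nabla L(x,\bar y),x\rangle+j\Delta_0(x)^2\ge\|x\|^2/j\qquad\forall\,x\in B(0,1/j). \tag{5.1}$$

Otherwise there are violating points $x^j\ne0$, and we may assume that $x^j/\|x^j\|\to\xi$. The first term in (5.1) is $O(\|x\|^2)$, so $\Delta_0(\xi)=0$. By the mean-value theorem and upper semicontinuity for generalized Jacobians [6, Propositions 2.6.5 and 2.6.2], we have $\nabla L(x^j,\bar y)=H_jx^j$, where a subsequence of $\{H_j\}$ converges to some $H\in\partial_x\nabla L(0,\bar y)$. Then $\langle H\xi,\xi\rangle\le0$, contradicting SOSC.

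For $\hat y\in\mathcal M$,

$$\nabla L(x,\hat y)-\nabla L(x,\bar y)=(G'(x)-G'(0))^{\mathrm T}(\hat y-\bar y)=O(\|x\|\|\hat y-\bar y\|).$$

Hence, for $\hat y$ close to $\bar y$,

$$\langle\nabla L(x,\hat y),x\rangle\ge\frac{\|x\|^2}{2j}-j\Delta_0(x)^2 .$$

Since $L(0,\hat y)=0$, integration along the segment from $0$ to $x$ gives the same lower bound for $2L(x,\hat y)$. It remains to use $\Delta_0(x)^2\le2\Delta(x)^2+O(\|x\|^4)$. ∎
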